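# The Optimal Stepsize for All-Time Concentration of TD(0) and Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stepsize sequence minimizes the probability that TD(0) with linear function approximation errs by more than $\epsilon$ at some time after $n$. We answer this for linear stochastic approximation with finite-state Markov noise, when the mean dynamics contract at rate $\lambda$ and individual sample paths can expand at rate $\kappa>0$. Under explicit conditions, this covers TD(0) with independent samples and online TD(0) that skips any positive fraction of its updates. The smallest failure probability that a non-increasing stepsize can sustain is
$$\exp\Big(-(K+o(1))\,n\,e^{-\sqrt{2\log(1+\kappa/\lambda)\log n}}\Big).$$
We identify $K$ and give one stepsize that attains it for every $\epsilon$. Harmonic stepsizes give only $\exp(-n^{\lambda/(\kappa+\lambda)+o(1)})$, whatever their gain. Online TD(0) without skipping does strictly better than this optimum.

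## 1 Introduction

TD(0) estimates the value function of a fixed policy from observed transitions (Tsitsiklis and Van Roy, 1997). An all-time bound controls the probability that its weights $x_m$ are far from their limit $x^*$ at some time $m\ge n$. We measure this by the *failure exponent*
$$\mathcal E_\epsilon(n)=-\log P\Big(\sup_{m\ge n}\|x_m-x^*\|>\epsilon\Big).\tag{1}$$
Which stepsize sequence makes it grow fastest, and how fast is that?

The question is prompted by the bound of Chandak and Borkar (2023) for online TD(0). That bound has one term for the noise after the starting time and another for the error already present. The first calls for small steps. The second calls for large steps, so that early errors are forgotten. Those authors allow stepsizes ranging from harmonic to polynomial, and propose exponentially small tails for Markovian stochastic approximation as future work. We show that, when sample paths can expand, the optimum lies strictly between the harmonic and polynomial stepsizes.

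A heuristic explains the answer. Let $N(t)$ be the number of iterations needed for the stepsizes to sum to $t$. A late run of about $N'(t)$ bad samples causes a failure at time $N(t)$. So does an initial run of $N(\theta t)$ bad samples, where $\kappa\theta=\lambda(1-\theta)$, because the error it creates has not yet decayed. Balancing the two gives the equation $N'(t)=N(\theta t)$ of Mahler (1940), whose solutions grow roughly like $\exp(\log^2t/(2\log(1/\theta)))$.

The cheapest initial run does not stop abruptly: it fades out gradually. Its optimal profile determines the leading constant.

### 1.1 Related Works

All-time bounds from a given starting time appear in Thoppe and Borkar (2019), Chandak et al. (2022), and Chandak and Borkar (2023). Lee and Orabona (2026) treat unprojected TD(0) with a stepsize that depends on the confidence level. Durmus et al. (2021) show that constant stepsizes can give polynomial tails.

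The closest results are those of Chen et al. (2025) for martingale noise, and of Qian et al. (2026) and Agrawal et al. (2026) for Markov noise. For expansive updates and stepsize $d_1/n$, the last of these yields $\mathcal E_\epsilon(n)\ge cn^{1/(1+2d_1D)}$, where $D$ bounds the one-step expansion. These papers also cover nonlinear iterations, but their lower bounds concern particular examples and particular stepsizes. Ours hold for each instance satisfying our assumptions and for all non-increasing stepsizes, and they match in the leading constant.

Splitting time into worst-case growth and subsequent forgetting is an idea of Dalal et al. (2018). To our knowledge, stretched exponential deviation probabilities go back to Komlós and Révész (1972), for the scalar Robbins–Monro scheme. Dupuis and Kushner (1989) study escapes from a neighbourhood of the limit, which correspond to the late runs above. Van Parys (2026) optimizes a failure exponent for the subgradient method with a known horizon.

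Our proof borrows two ideas about irreducible matrix families: the growth bound of Barabanov (1988), and the insertion of short connecting products, as in Feng (2009). The function $G$ below is a small-stepsize analogue of the moment Lyapunov exponent (Arnold, 1984).

### 1.2 Outline and Notation

Section 2 describes the model, Section 3 states the theorem, and Section 4 proves it. Appendix A records two probabilistic tools. Appendix B proves the lemmas and the corollary.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Positive constants $c,C$ may depend on the instance, the stepsize and $\epsilon$, but not on time indices or moment orders. For a stepsize $a(\cdot)$, the *ODE time* and its inverse are
$$t(n)=\sum_{k<n}a(k),\qquad N(t)=\min\{k:t(k)\ge t\}.$$

## 2 Background on TD(0)

Let $\{Y_n\}$ be a finite irreducible Markov chain with transition probabilities $p(s'|s)$ and stationary law $\pi$. Fix rewards $r(s)$, a discount factor $\gamma\in(0,1)$, and features $\varphi(s)$ spanning $\mathbb R^d$. Given a transition $(s,s')$, TD(0) sets
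$$x_{n+1}=x_n+a(n)\varphi(s)\big(r(s)+\gamma\varphi(s')^Tx_n-\varphi(s)^Tx_n\big).$$
We distinguish three sampling schemes.

- **Online:** the transition is $(Y_n,Y_{n+1})$.
- **Online with skipping:** as above, but each update is independently omitted with a fixed probability in $(0,1)$, for instance because the reward is missing.
- **Independent:** the transitions are i.i.d. with law $\pi(s)p(s'|s)$.

Each is an instance of
$$x_{n+1}=x_n+a(n)\big(b(Z_n)-A(Z_n)x_n\big),\tag{2}$$
where $x_0$ is deterministic and $\{Z_n\}$ is an irreducible chain on a finite set $\mathcal Z$. We study (2) in general.

Let $\mathcal F_n=\sigma(Z_0,\dots,Z_n)$, and let $e^{-L_0}$ be the smallest positive transition probability of $\{Z_n\}$. A *path* is a sequence of states joined by transitions of positive probability. A *cycle* is a closed path with no other repeated state.

### 2.1 Assumptions

1. The stepsize is deterministic, positive and non-increasing, with $a(n)\to0$ and $\sum_na(n)=\infty$.

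2. Let $\bar A,\bar b$ be the stationary means of $A,b$. The smallest real part $\lambda$ of an eigenvalue of $\bar A$ is positive. We put $x^*=\bar A^{-1}\bar b$ and $\xi(z)=b(z)-A(z)x^*$, and let $\nu+1$ be the size of the largest Jordan block of $\bar A$.

3. Let $A_{\mathsf c},\xi_{\mathsf c}$ be the averages of $A,\xi$ over a cycle $\mathsf c$. The matrices $A_{\mathsf c}$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$, and $\xi_{\mathsf c}\ne0$ for some $\mathsf c$.

4. Let $\mathcal M$ be the convex hull of the $A_{\mathsf c}$. A *control* of duration $T$ is a piecewise constant map $M:[0,T]\to\mathcal M$. Its flow $X_M$ is the value at time $T$ of the solution of $\dot X=-M(t)X$, $X(0)=I$. We assume that
$$\kappa:=\lim_{T\to\infty}\frac1T\sup_M\log\|X_M\|>0 .$$

Corollary 1 gives simple sufficient conditions for TD(0).

### 2.2 Formulation as a Control Problem

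Put $y_n=x_n-x^*$ and $\Pi(n,k)=(I-a(n-1)A(Z_{n-1}))\cdots(I-a(k)A(Z_k))$. Then
$$y_n=\Pi(n,m)y_m+\rho(n,m),\qquad \rho(n,m)=\sum_{k=m}^{n-1}a(k)\Pi(n,k+1)\xi(Z_k).\tag{3}$$
Let $L$ be the large deviation rate function for averages of $A(Z_k)$ (Appendix A). If improbability is charged at a price $u\ge0$, the best net growth rate is
$$G(u)=\lim_{T\to\infty}G_T(u),\qquad G_T(u)=\frac1T\sup_M\Big(\log\|X_M\|-u\int_0^TL(M(t))\,dt\Big).\tag{4}$$

**Lemma 1.** *The limit in (4) exists and equals $\inf_TG_T(u)$. The function $G$ is convex, non-increasing and $L_0$-Lipschitz, and $G(0)=\kappa$. With $\sigma=1/(2\nu+1)$, we have $0\le G(u)+\lambda\le Cu^{-\sigma}$ for $u\ge1$.*

There is therefore a unique $u_*>0$ with
$$\int_0^{u_*}(\kappa-G(u))\frac{du}u=\int_{u_*}^\infty(G(u)+\lambda)\frac{du}u.\tag{5}$$
Indeed, both integrals converge, and their difference has derivative $\kappa+\lambda$ with respect to $\log u_*$. Equivalently,
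$$\kappa\log\frac{u_-}{u_*}+\lambda\log\frac{u_+}{u_*}+\int_{u_-}^{u_+}G(u)\frac{du}u\longrightarrow0\quad\text{as }u_-\to0,\ u_+\to\infty.\tag{6}$$

## 3 Main Result

Define
$$\theta=\frac\lambda{\kappa+\lambda},\qquad h=\log\frac1\theta,\qquad K=\frac{\kappa+\lambda}{u_*\sqrt\theta},$$
$$w(n)=\sqrt{2h\log n},\qquad R(n)=ne^{-w(n)}.$$

**Theorem 1.** *Under Assumptions 1–4, the following hold for every $\epsilon>0$.*

*(a) For every stepsize, $\displaystyle\liminf_{n\to\infty}\mathcal E_\epsilon(n)/R(n)\le K$.*

*(b) If, for all large $n$,*
$$a(n)=\frac{e^{\sqrt{2h\log n}}}{n\log\log n},\tag{7}$$
*then $\mathcal E_\epsilon(n)/R(n)\to K$.*

*(c) If $a(n)=d_1/(n+1)$ with any $d_1>0$, then for large $n$,*
$$c\,n^\theta(\log n)^{-\nu/(d_1(\kappa+\lambda))}\le\mathcal E_\epsilon(n)\le Cn^\theta .$$
*If $a(n)=d_3(n+1)^{-d_2}$ with $0<d_2<1$, then $\mathcal E_\epsilon(n)\le Cn^{d_2}$ for large $n$.*

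**Remark 1.** The optimal exponent $KR(n)$ does not depend on $\epsilon$, $x_0$ or $b$. The proof shows that the theorem also holds with the single iterate $x_n$ in (1). Part (a) says that any better rate is violated for infinitely many $n$. It does not address tuning to one known horizon.

**Remark 2.** The stepsize (7) depends on the instance only through $h$. If it is run with a wrong positive value of $h$, then (10) and Lemma 5 below, with $m=\lceil n^{1-\delta}\rceil$, still give $\mathcal E_\epsilon(n)\ge n^{1-o(1)}$. This beats every stepsize in (c).

**Remark 3.** For TD(0), the theorem separates the sampling schemes.

**Corollary 1.** *Suppose that the following hold, where $(s,s')$ ranges over pairs with $p(s'|s)>0$.*

- *(i) $\gamma\varphi(s)^T\varphi(s')>\|\varphi(s)\|^2$ for some $(s,s')$.*
- *(ii) $(\varphi(s)-\gamma\varphi(s'))^T\varphi(s'')\ne0$ for all $(s,s')$ and all $s''$.*
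- *(iii) The TD error at $x^*$ is nonzero for some $(s,s')$.*

*Then Theorem 1 applies to independent sampling and to online sampling with skipping. For online sampling without skipping, even without (i)–(iii), the stepsize (7) with any $h>0$ gives $\mathcal E_\epsilon(n)/(ne^{-\sqrt{2h\log n}})\to\infty$.*

Condition (ii) holds for Lebesgue almost every choice of features.

**Remark 4.** Take two alternating states with features $1,2$, rewards $1,0$, $\gamma=7/8$, and independent sampling. Then $A$ is uniform on $\{-3/4,9/4\}$, so $\kappa=\lambda=3/4$ and
$$G(u)=u\log Ee^{-A/u}=-\tfrac34+u\log\cosh\tfrac3{2u}.$$
Let $\gamma_E$ be Euler's constant. Integrating (5) by parts and using $\int_0^\infty\log x\,\operatorname{sech}^2x\,dx=\log(\pi/4)-\gamma_E$ gives $1/u_*=(\pi/6)e^{1-\gamma_E}$. Every harmonic stepsize has exponent of order $\sqrt n$, while the optimum is asymptotic to
$$\frac{\pi e^{1-\gamma_E}}{2\sqrt2}\;n\,e^{-\sqrt{2\log2\,\log n}}.$$

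## 4 Proof of the Main Result

*Proof of Theorem 1.* It suffices to estimate $P(\|y_n\|>\epsilon)$. This probability is at most $e^{-\mathcal E_\epsilon(n)}$. Conversely, suppose it is eventually at most $e^{-f(n)}$, where $f$ is eventually increasing and $f(n)/\log n\to\infty$. A union bound then gives $\mathcal E_\epsilon(n)\ge(1-o(1))f(n)$.

Call a stepsize *regular* if it is harmonic or has the form (7) for some $h>0$. For regular stepsizes, $ka(k)$ is eventually non-decreasing, and Karamata's theorem gives $\sum_{j\ge m}a(j)^{1+\sigma}\le Cma(m)^{1+\sigma}$. Write
$$\|\Pi(n,k)\|_q=\max_zE\big[\|\Pi(n,k)\|^q\mid Z_k=z\big]^{1/q}.$$
By the Markov property, these norms are submultiplicative over adjacent intervals.

We use four lemmas, proved in Appendix B. The first describes the fastest possible growth.

**Lemma 2.** *Let $D(k,n)=a(k)+\sum_{j=k}^{n-1}a(j)^{3/2}$.*

*(a) If $\sum_ja(j)^{3/2}<\infty$, then $\|y_n\|\le Ce^{\kappa t(n)}$ on every path.*

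*(b) There are $c_1,\eta_1,T_1>0$ such that, if $D(k,n)\le\eta_1$ and $T=t(n)-t(k)\ge T_1$, then*
$$P(\|y_n\|\ge c_1e^{\kappa T}\mid\mathcal F_k)\ge e^{-L_0(n-k)}.$$

The second describes how errors are forgotten.

**Lemma 3.** *Suppose $a(j)\le j^{-1+o(1)}$. Let $k$ be large, $n>k$, $t(n)\le k^{1/(20d)}$, and $T=t(n)-t(k)$.*

*(a) If the stepsize is regular and $1\le q\le1/a(k)$, then*
$$\|\Pi(n,k)\|_q\le C(1+T)^\nu\exp\Big(-\lambda T+C\sum_{j=k}^{n-1}a(j)(qa(j))^\sigma\Big).$$

*(b) There is a constant $B$ such that, if $m=N(t(k)+1)\le n$, then on $\{\|y_k\|\ge Be^{\lambda T}\}$,*
$$P(\|y_n\|>\epsilon\mid\mathcal F_k)\ge\tfrac12e^{-L_0(m-k)}.$$

The third covers intermediate growth rates. Call $[k,k')$ a *$T$-block* if $|t(k')-t(k)-T|\le a(k-1)$. Where $G$ is differentiable, put $\ell(u)=-G'(u)$ and $v(u)=G(u)+u\ell(u)$. Both are non-increasing, and $0\le\ell\le L_0$.

**Lemma 4.** *(a) Take the stepsize (7) and fix $T$. As $k\to\infty$,*
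$$\log\|\Pi(k',k)\|_q\le TG_T(u)+o(1),$$
*uniformly over $T$-blocks and over $u=1/(qa(k))$ in a compact subset of $(0,\infty)$.*

*(b) Take any stepsize, let $G$ be differentiable at $u>0$, and let $\eta>0$. For every large $T$ there is $B'$ such that, for $T$-blocks with $k$ large, on $\{\|y_k\|\ge B'\}$,*
$$P\big(\|y_{k'}\|\ge e^{(v(u)-\eta)T}\|y_k\|\ \big|\ \mathcal F_k\big)\ge e^{-(\ell(u)+\eta)T/a(k')}.$$

The last bounds the additive term in (3).

**Lemma 5.** *For a regular stepsize, if $m=o(n)$ and $\log m\ge c\log n$, then for large $n$,*
$$P(\|\rho(n,m)\|>\epsilon/2)\le Cn\exp\big(-c\min\{m\log(n/m),\,1/a(n)\}\big).$$

Below, $w=w(n)$, $K_0=(\kappa+\lambda)/(eu_*)$ and $g=h\theta t(n)/w$. Note that $K=e^{1+h/2}K_0$ and $\kappa\theta=\lambda(1-\theta)$. For bounded $x$ and $k=\lceil e^xR(n)\rceil$, expanding the square root gives
$$w(k)=w-h+\frac{h(x-h/2)}w+O(w^{-2}).\tag{8}$$

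**Step 1: the stepsize (7) achieves $K$.** Put $f(s)=s/(h\log(s^2/2h))$. A change of variables and an integration by parts give
$$t(n)=\int^{w}f(s)e^s\,ds+O(1)=f(w)e^w\Big(1-\frac{1+o(1)}w\Big).$$
Let $\bar N=e^{1+h/2}R(n)$. Since $f'(s)/f(s)\sim1/s$, (8) implies that, uniformly for bounded $\zeta$ and $k=\lceil e^\zeta\bar N\rceil$,
$$t(k)=\theta t(n)+(\zeta+o(1))g,\qquad ka(k)\sim g.\tag{9}$$
Also $\log t(n)=o(g)$ and $g=o(t(n))$.

Fix $0<u_-<1<u_+$, and put
$$q=\frac{\bar N}{eu_*g},\qquad m_\pm=\Big\lceil\frac{u_\pm\bar N}{eu_*}\Big\rceil .$$
For $k\in[m_-,m_+]$ and $u=1/(qa(k))$, (9) reads $t(k)=\theta t(n)+g\log(u/(eu_*))+o(g)$. Cut $[m_-,m_+)$ into $T$-blocks and a remainder of bounded ODE length. Lemma 4(a) bounds $g^{-1}\log\|\Pi(m_+,m_-)\|_q$, up to $o(1)$, by a Riemann sum for $\int_{u_-}^{u_+}G_T(u)\,du/u$. Letting $T\to\infty$ after $n\to\infty$, we obtain
$$\log\|\Pi(m_+,m_-)\|_q\le g\int_{u_-}^{u_+}G(u)\frac{du}u+o(g).$$
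Apply Lemma 2(a) before $m_-$ and Lemma 3(a) after $m_+$. The terms in $t(n)$ cancel, leaving
$$\frac1{qg}\log E\|\Pi(n,m_-)y_{m_-}\|^q\le\kappa\log\frac{u_-}{eu_*}+\lambda\log\frac{u_+}{eu_*}+\int_{u_-}^{u_+}G(u)\frac{du}u+Cu_+^{-\sigma}+o(1).$$
Here $C$ does not depend on $u_\pm$. By (6), for any $\delta>0$ we can choose $u_\pm$ so that the right side is eventually at most $-(\kappa+\lambda)+\delta$.

On every path, $\|\rho(m_+,m_-)\|\le e^{O(g)}$. Hence $\Pi(n,m_+)\rho(m_+,m_-)$ has $L^q$ norm at most $e^{-\lambda(1-\theta)t(n)+O(g)}$, which is negligible in comparison. Minkowski's and Markov's inequalities give, for large $n$,
$$P(\|\Pi(n,m_+)y_{m_+}\|>\epsilon/2)\le e^{-qg(\kappa+\lambda-2\delta)}.$$
We have $qg(\kappa+\lambda)=KR(n)$. In Lemma 5, both $m_+\log(n/m_+)$ and $1/a(n)$ are of larger order than $R(n)$. By (3), therefore, $\liminf\mathcal E_\epsilon(n)/R(n)\ge K$.

**Step 2: cruder bounds, and part (c).** Take a regular stepsize and $m$ as in Lemma 5. Lemmas 2(a) and 3(a), with $q=1/a(m)$, give
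$$\log P(\|\Pi(n,m)y_m\|>\epsilon/2)\le\frac{(\kappa+\lambda)t(m)-\lambda t(n)+\nu\log(1+t(n))+Cma(m)}{a(m)}.\tag{10}$$
For a harmonic stepsize, take $m=\lceil\delta n^\theta(\log n)^{-\nu/(d_1(\kappa+\lambda))}\rceil$. For small $\delta$, the numerator is eventually at most $-1$. Together with Lemma 5, this proves the lower bound in (c).

Next take any stepsize. Fix $T\ge T_1$ with $c_1e^{\kappa T}>\epsilon$, and let $k$ be the last index with $t(n)-t(k)\ge T$. Then $D(k,n)\to0$ and $n-k\le(T+1)/a(n)$. Lemma 2(b) gives
$$\mathcal E_\epsilon(n)\le C/a(n)\quad\text{for large }n.\tag{11}$$

Now suppose $a(j)\le j^{-1+o(1)}$, so that $t(j)\le j^{o(1)}$. Apply Lemma 2(b) from a large fixed time until $k=N(\theta t(n)+C')$. For large $C'$, its event implies $\|y_k\|\ge Be^{\lambda(t(n)-t(k))}$. Lemma 3(b) then gives
$$\mathcal E_\epsilon(n)\le1+L_0N(\theta t(n)+C)\quad\text{for large }n.\tag{12}$$
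Inequalities (11) and (12) complete the proof of (c).

**Step 3: the cheapest failure.** We now sharpen (12).

*Claim.* Let $a(j)\le j^{-1+o(1)}$. Suppose that, along some sequence of $n$, we have $g\to\infty$ and numbers $\bar N=\bar N_n$ with
$$t(\lceil e^\zeta\bar N\rceil)\ge\theta t(n)+(\zeta-o(1))g\quad\text{for every fixed }\zeta.\tag{13}$$
Then $\mathcal E_\epsilon(n)\le(K_0+o(1))\bar N$ along that sequence.

To prove it, fix $\delta>0$. Choose $\eta>0$ and differentiability points $0<u_0<\dots<u_r$ of $G$, and put $\zeta_i=\delta+\log(u_i/(eu_*))$. We require
$$\Delta:=\kappa\zeta_0+\lambda\zeta_r+\sum_{i=1}^r(v(u_i)-\eta)(\zeta_i-\zeta_{i-1})>0,\qquad L_0u_0+\eta u_r\le\delta .$$
Such a choice exists. As $\eta$ and the mesh tend to zero, the sum tends to $\int_{u_0}^{u_r}G(u)\,du/u+G(u_0)-G(u_r)$. By (6), $\Delta$ then tends to $(\kappa+\lambda)\delta$ as $u_0\to0$ and $u_r\to\infty$.

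Take $T$ large enough for Lemma 4(b) at $u_1,\dots,u_r$. Put $k_j=N(\theta t(n)+\zeta_0g+jT)$, and assign the $T$-block $[k_j,k_{j+1})$ to stage $i$ if $\zeta_{i-1}\le\zeta_0+jT/g<\zeta_i$. Impose the following events in order:

1. the event of Lemma 2(b), from a large fixed time until $k_0$;
2. the event of Lemma 4(b), with $u=u_i$, on each block of each stage $i$;
3. the event of Lemma 3(b), from the end $k$ of the last stage.

During the stages, $\log\|y_{k_j}\|\ge\kappa\theta t(n)-O(g)\to\infty$, so Lemma 4(b) applies throughout. At their end,
$$\log\|y_k\|\ge\lambda(t(n)-t(k))+\Delta g-O(1),$$
so Lemma 3(b) applies as well.

We add up the costs, meaning the negative logarithms of the conditional probabilities. Since $a$ is non-increasing, $T/a(k_{j+1})\le(1+o(1))(k_{j+2}-k_{j+1})$. Put $N_0=k_1$, and $N_i=k_{j+2}$ where $j$ is the last block of stage $i$. The first two items cost at most $1+o(1)$ times
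$$(L_0+\eta)N_0+\sum_{i=1}^r(\ell(u_i)+\eta)(N_i-N_{i-1}).$$
This is non-decreasing in every $N_i$, because $L_0\ge\ell(u_1)\ge\dots\ge\ell(u_r)\ge0$. By (13), $N_i\le(1+o(1))e^{\zeta_i}\bar N$. By convexity, $\ell(u_i)(u_i-u_{i-1})\le G(u_{i-1})-G(u_i)$. The cost is therefore at most
$$(1+o(1))\,\frac{e^\delta\bar N}{eu_*}\,(\kappa+\lambda+\delta).$$

The third item costs at most $1+2L_0/a(m)$, where $m=N(t(k)+1)$. Monotonicity of $a$ and (13) give
$$\frac g{2a(m)}\le N(\theta t(n)+(\zeta_r+1)g)=O(\bar N),$$
so this cost is $o(\bar N)$. Letting $\delta\to0$ proves the claim.

By (9), the claim applies to (7) along all $n$, with $\bar N=e^{1+h/2}R(n)$. Together with Step 1, this proves (b).

**Step 4: no stepsize does better.** Suppose that $\mathcal E_\epsilon(n)\ge K'R(n)$ for all large $n$, with $K'>K$. By (11), $a(n)\le Ce^w/n$, and hence $t(n)\le Cwe^w$.

Now (12) applies. For $m=\lfloor cR(n)\rfloor$ with $c$ small, it gives $t(m)\le\theta t(n)+C$. Since $\log m\sim\log n$, we get $t(n)/\log n\ge t(m)/\log m$ for large $n$. By induction, $t(n)\ge c\log n$, and so $g\to\infty$.

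Choose $\beta>1$ with $e^{\beta+h/2}K_0<K'$, and let $F(n)=w^\beta e^w$. The positive sequence $t(n)/F(n)$, $n\ge2$, tends to zero. It therefore attains a running minimum infinitely often. At such $n$,
$$t(k)\ge t(n)F(k)/F(n)\qquad(2\le k\le n).$$
Put $\bar N=e^{\beta+h/2}R(n)$ and $k=\lceil e^\zeta\bar N\rceil$. By (8),
$$F(k)/F(n)=\theta\big(1+h\zeta/w+O(w^{-2})\big).$$
Thus (13) holds along the running minima. There the claim gives $\mathcal E_\epsilon(n)\le(e^{\beta+h/2}K_0+o(1))R(n)$, a contradiction. This proves (a). ∎

## 5 Conclusions

When sample paths can expand, the best all-time guarantee for (2) is governed by the ratio $\kappa/\lambda$ and the price $u_*$. We have not determined the exact exponent for online TD(0) without skipping, where Assumption 4 fails. Iterate averaging, data-dependent stepsizes and nonlinear iterations such as Q-learning also lie outside the theorem, and the same question can be asked for each.

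## Appendix A: Two Probabilistic Tools

**Large deviations** (Dembo and Zeitouni, 1998, Theorem 3.1.2). For a finite irreducible chain and any initial state, the averages $l^{-1}\sum_{j<l}A(Z_j)$ satisfy the large deviation principle with the convex good rate function
$$L(M)=\sup_\Theta\{\operatorname{tr}(\Theta^TM)-\log\varrho(\Theta)\}.$$
Here $\varrho(\Theta)$ is the Perron eigenvalue of the matrix with entries $P(Z_1=z'|Z_0=z)\,e^{\operatorname{tr}(\Theta^TA(z'))}$.

**Weighted sums.** Let $f$ be vector or matrix valued with stationary mean zero, and let $a$ be positive and non-increasing. Put $S=\sum_{j=k}^{k'-1}a(j)f(Z_j)$ and $V=a(k)(t(k')-t(k))$. For $x\ge0$,
$$P(\|S\|>x\mid\mathcal F_k)\le Ce^{-cx^2/V},\qquad E[e^{x\|S\|}\mid\mathcal F_k]\le e^{Cx\sqrt V+Cx^2V}.\tag{14}$$
To see this, solve the Poisson equation $f=U-PU$, where $P$ is the transition operator. Then $S$ is the martingale sum $\sum a(j)(U(Z_{j+1})-PU(Z_j))$ plus $\sum a(j)(U(Z_j)-U(Z_{j+1}))$. Summation by parts bounds the latter by $Ca(k)\le C\sqrt V$. The Azuma–Hoeffding inequality, applied coordinatewise, gives the first bound. Integrating it gives the second.

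## Appendix B: Technical Proofs

We use three elementary facts.

*Cycles.* Put $\hat A=\begin{pmatrix}A&-\xi\\0&0\end{pmatrix}$, and let $\hat{\mathcal M}$ be the convex hull of its cycle averages. Removing cycles from a path $z_1,\dots,z_l$ one at a time leaves at most $|\mathcal Z|$ states. Hence
$$\sum_{j\le l}\hat A(z_j)=l\hat M+O(1)\quad\text{for some }\hat M\in\hat{\mathcal M}.\tag{15}$$
By the ergodic theorem, the stationary mean of $\hat A$ lies in $\hat{\mathcal M}$.

*Adapted norms.* Fix a Jordan basis for $\bar A$. For $0<s\le1$, multiply the coordinates in each Jordan block of size $i$ by $s^{i-1},\dots,s,1$, and let $|y|_s$ be the resulting Euclidean norm. It is non-decreasing in $s$, and for every matrix $H$,
$$cs^\nu\|y\|\le|y|_s\le C\|y\|,\qquad|e^{-\tau\bar A}|_s\le e^{(s-\lambda)\tau},\qquad|H|_s\le Cs^{-\nu}\|H\|.\tag{16}$$

*Perturbation.* Suppose all products of consecutive matrices $H_i$ have norm at most $C_0$, where $C_0\ge1$. Expanding the product gives
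$$\Big\|\prod(H_i+E_i)-\prod H_i\Big\|\le C_0\big(e^{C_0\sum\|E_i\|}-1\big).\tag{17}$$

### B.1 Proof of Lemma 1

By (15) and the large deviation lower bound, $L=\infty$ outside $\mathcal M$. Following a cycle for $l$ steps has probability at least $e^{-L_0l}$, so $L(A_{\mathsf c})\le L_0$. By convexity, $L\le L_0$ on $\mathcal M$. Applying (14) with $a\equiv1$ gives $L(\bar A)=0$ and $L(M)\ge c\|M-\bar A\|^2$.

The function $T\mapsto TG_T(u)$ is subadditive and locally bounded, which proves the first assertion. Each $G_T$ is a supremum of affine functions with slopes in $[-L_0,0]$, which proves the second.

The constant control $\bar A$ shows that $G\ge-\lambda$. By (16), along any control,
$$\frac d{dt}\log|y|_s-uL(M)\le s-\lambda+Cs^{-\nu}\|M-\bar A\|-cu\|M-\bar A\|^2\le s-\lambda+\frac{Cs^{-2\nu}}u .$$
Taking $s=u^{-\sigma}$ completes the proof. ∎

### B.2 Proof of Lemma 2

*Steering.* Let $y\ne0$, and suppose that $\psi^TX_Qy=0$ for all controls $Q$ of duration at most 1. Differentiate $\psi^Te^{-s_1M_1}\cdots e^{-s_rM_r}y$ at $s=0$. This shows that $\psi$ is orthogonal to every $M_1\cdots M_ry$ with $r\ge0$ and $M_i\in\mathcal M$. These vectors span a nonzero invariant subspace, so $\psi=0$.

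By compactness, there is a finite set $\mathcal Q$ of controls of duration at most 1 with
$$\max_{Q\in\mathcal Q}|\psi^TX_Qy|\ge c\|\psi\|\|y\|\quad\text{for all }\psi,y.\tag{18}$$
Given a control $M$ of duration $T$, take $\psi$ to be a top right singular vector of $X_M$. Run $Q$, then $M$, then $\bar A$ until time $T+1$. For each $y$, one of these finitely many controls $M'$ satisfies
$$\|X_{M'}y\|\ge c_0\|X_M\|\|y\|.\tag{19}$$
Iterating (19) shows that $c_0\|X_M\|\le e^{\kappa(T+1)}$.

Controls with values in $\hat{\mathcal M}$ act on $(y,1)$ as affine systems $\dot y=\xi(t)-M(t)y$. Every control in $\mathcal M$ lifts to one of these. Since $\kappa>0$, variation of constants bounds their flows by
$$\|\hat X\|\le Ce^{\kappa T}.\tag{20}$$

*Growth from any point.* We show that for all large $T$ and every $y(0)$, some affine control gives
$$\|y(T)\|\ge2c_1e^{\kappa T}(1+\|y(0)\|).\tag{21}$$
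By Lemma 1 and (19), the linear part of a flow can stretch any given vector by $ce^{\kappa T}$. By (20), the additive part is at most $Ce^{\kappa T}$. This proves (21) when $\|y(0)\|$ exceeds a constant.

Otherwise, run $\dot y=-\bar Ay$ for a fixed long time, which brings $y$ near zero. Then, for a short fixed time, either continue or use a cycle with $\xi_{\mathsf c}\ne0$. The two outcomes are at least a fixed distance apart. Follow both with one control that stretches their difference. One of the two endpoints satisfies (21).

*Paths and controls.* Let $\hat\Pi(n,k)$ be the product formed from $\hat A$, and let $D(k,n)\le1$. We show that for every path there is an affine control of duration $T=t(n)-t(k)$ with
$$\|\hat\Pi(n,k)-\hat X\|\le CD(k,n)e^{\kappa T}.\tag{22}$$
We also show the converse: for every such control and every value of $Z_k$, some path satisfies (22).

Put $k_0=k$, $\alpha_i=a(k_i)$ and $k_{i+1}=\min(n,k_i+\lceil\alpha_i^{-1/2}\rceil)$. Block $i$ has ODE length $\tau_i\le2\sqrt{\alpha_i}$. If $\alpha_i\ge\alpha_{i-1}/4$, then $\alpha_i$ is at most twice the sum of $a(j)^{3/2}$ over block $i-1$. Otherwise $\alpha_i\le(\alpha_{i-1}-\alpha_i)/3$. Hence $\sum\alpha_i\le2D(k,n)$.

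For a given path, summation by parts and (15) show that on block $i$,
$$\sum a(j)\hat A(Z_j)=\tau_i\hat M_i+O(\alpha_i)\quad\text{with }\hat M_i\in\hat{\mathcal M}.$$
We use $\hat M_i$ as the control on that block.

For a given control, write its average on block $i$ as a convex combination $\hat M_i=\sum_{\mathsf c}\omega_{\mathsf c}\hat A_{\mathsf c}$. Cut the block into pieces of ODE length $\omega_{\mathsf c}\tau_i+O(\alpha_i)$. In each piece, walk to $\mathsf c$ in at most $|\mathcal Z|$ steps and follow it until the piece ends. The same identity results.

In both cases, the block product and the block flow equal $I-\tau_i\hat M_i+O(\alpha_i)$. Multiply each by $e^{-\kappa\tau_i}$ and apply (17) and (20). This proves (22).

Part (a) follows from (20) and (22), started at a large fixed $k$. Part (b) follows from (21) and (22), since the chosen path has conditional probability at least $e^{-L_0(n-k)}$. ∎

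### B.3 Proof of Lemma 3

Use the blocks $[j^2,(j+1)^2)$, with first stepsize $\alpha_j\le j^{-2+o(1)}$ and ODE length $\tau_j\le j^{-1+o(1)}$. The product over block $j$ is $\Pi_j=e^{-\tau_j\bar A}+E_j$, where
$$E_j=\sum_ia(i)(\bar A-A(Z_i))+O(\tau_j^2).$$
The sum satisfies (14) with $V_j=\alpha_j\tau_j$, and $\sum_{j\ge\sqrt k}(\sqrt{V_j}+\tau_j^2)\le Ck^{-1/6}$. An incomplete block at either end of an interval has error $O(k^{-1/6})$ on every path.

(a) By (14) and (16),
$$\frac1q\log E\big[|\Pi_j|_s^q\mid\mathcal F_{j^2}\big]\le(s-\lambda)\tau_j+Cs^{-\nu}(\sqrt{V_j}+\tau_j^2)+Cs^{-2\nu}q\alpha_j\tau_j .$$
Take $s_j=\max\{(q\alpha_j)^\sigma,(1+T)^{-1}\}$. The last term is then at most $Cs_j\tau_j$. The middle terms sum to at most $C(1+T)^\nu k^{-1/6}\le C$.

Since $s_j$ is non-increasing, passing from one norm to the next never increases length. Thus
$$\|\Pi(n,k)\|\le C(1+T)^\nu\prod_j|\Pi_j|_{s_j}.$$
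Finally, regularity gives $\alpha_j\le2a(i)$ within block $j$, so $\sum_js_j\tau_j\le1+2\sum_ia(i)(qa(i))^\sigma$. Taking conditional expectations block by block proves (a).

(b) Let $\psi$ be a unit left eigenvector of $\bar A$ whose eigenvalue has real part $\lambda$. Apply (18) to $y_k$ and to a nonzero real or imaginary part of $\psi$. Extend the resulting control by $\bar A$ to duration $t(m)-t(k)$. If $B$ is large, (22) supplies a path on $[k,m)$ with
$$|\psi^*y_m|\ge c\|y_k\|,\qquad\|y_m\|\le C\|y_k\|.$$
This path has conditional probability at least $e^{-L_0(m-k)}$.

Given $\mathcal F_m$, Markov's inequality shows that $\sum_{j^2\ge m}\|E_j\|\le Ck^{-1/6}$ with probability at least $1/2$. On that event, apply (17) to the factors multiplied by $e^{\lambda\tau_j}$, with $C_0=C(1+T)^\nu$. For $m\le i\le n$ and $T_i=t(n)-t(i)$, we get
$$e^{\lambda T_i}\|\Pi(n,i)-e^{-T_i\bar A}\|\le C(1+T)^{2\nu}k^{-1/6}=o(1).$$
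Consequently $\|\Pi(n,m)y_m\|\ge ce^{-\lambda T}\|y_k\|\ge cB$, while $\|\rho(n,m)\|\le C$. Taking $B$ large proves (b). ∎

### B.4 Proof of Lemma 4

Let $M$ be a control of duration $T$, extended by $\bar A$ if necessary. Suppose $a(k-1)\le\delta\le1$ and
$$\Big\|\sum_{j=k}^{i-1}a(j)A(Z_j)-\int_0^{t(i)-t(k)}M\Big\|\le\delta\qquad(k\le i\le k').\tag{23}$$
Then $\|\Pi(k',k)-X_M\|\le C_T\sqrt\delta$. Indeed, cut the block into $O_T(\delta^{-1/2})$ pieces of ODE length at most $2\sqrt\delta$. On each piece the product and the flow differ by $O(\delta)$, and (17) applies.

(a) On the block, $a(j)/a(k)\to1$ uniformly. Fix a large integer $r$. Cut the block into $r$ pieces of $l$ steps each, leaving fewer than $r$ steps over. Then $l\sim quT/r$.

Cover the convex hull of $A(\mathcal Z)$ by finitely many closed cells of diameter at most $1/r$. By (15), for large $l$, only cells meeting $\mathcal M$ can contain the average of $A(Z_j)$ over a piece.

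Prescribe one such cell for each piece, and let $M_i$ minimize $L$ on the $i$th cell. By the Markov property and the large deviation upper bound, this pattern has probability at most $\exp(-l\sum_iL(M_i)+o(l))$. On it, (23) holds with $\delta=C_T/r$ for the control taking the values $M_i$ on equal intervals.

Since $\|X_M\|\ge e^{-CT}$, the pattern contributes to the $q$th moment at most
$$\exp\Big(q\Big[\log\|X_M\|-u\int L(M)+C_Tr^{-1/2}+o(1)\Big]\Big).$$
The number of patterns is fixed and $q\to\infty$. Summing over patterns and then letting $r\to\infty$ proves (a).

(b) Take controls within $1/T$ of optimal for $G_T(u)$. Consider any limit point $(v,\ell)$ of $(T^{-1}\log\|X_M\|,\,T^{-1}\int L(M))$. It satisfies $v-u'\ell\le G(u')$ for all $u'$, with equality at $u$. By differentiability, it equals $(v(u),\ell(u))$.

For large $T$, apply (19) to such a control of duration $T-1$. This gives finitely many controls $M'$ of duration $T$, each with $\int L(M')\le(\ell(u)+\eta/2)T$. One of them, chosen according to $y_k$, stretches $y_k$ by at least $2e^{(v(u)-\eta)T}$.

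Let $\eta'>0$. By the large deviation lower bound, we can fix $l$ with the following property. For each value $W$ of these controls and each initial state, the average of $l$ consecutive matrices $A(Z_j)$ is within $\eta'$ of $W$ with probability at least $e^{-l(L(W)+\eta')}$.

Cut the block into pieces of $l$ steps. Impose this event on each complete piece, taking $W$ to be the value of $M'$ at its start. A piece of ODE length $\tau$ has $l\le\tau/a(k')$, so the total cost is at most
$$\frac{\int L(M')+\eta'T+o(1)}{a(k')}.$$
The variation of $a$ within pieces, the switches of $M'$ and an incomplete piece together contribute $O(la(k))$ to (23). Thus (23) holds with $\delta=\eta'T+o(1)$. Finally, $\|\rho(k',k)\|\le C_T$. Taking $\eta'$ small and $B'$ large proves (b). ∎

### B.5 Proof of Lemma 5

Write $T_k=t(n)-t(k)$. Lemma 3(a), with $q=\eta/a(k)$ and $\eta$ small, gives $\|\Pi(n,k)\|_q\le C'e^{-\lambda T_k/2}$ for $m\le k<n$. Hence
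$$P\big(\|\Pi(n,k)\|>C'e^{-\lambda T_k/4}\big)\le e^{-cT_k/a(k)}.\tag{24}$$
Fix a large $T'$, and let $n'$ be the last index with $T_{n'}\ge T'$. By regularity, $n'\ge cn$ and $a(n')\le Ca(n)$.

Let $m\le k\le n'$. If $k\ge n/2$, then $T_k/a(k)\ge T'/(2a(n))$. Otherwise,
$$T_k/a(k)\ge k\log(n/k)\ge\min\{m\log(n/m),(n/2)\log2\},$$
and $n\ge c/a(n)$. So the events in (24) have total probability within the stated bound. Outside them, the terms of $\rho(n,m)$ with $k<n'$ sum in norm to at most $Ce^{-\lambda T'/4}\le\epsilon/4$.

Summation by parts bounds the remaining terms by $C_{T'}\max_{i<n}\|\sum_{j=n'}^{i}a(j)\xi(Z_j)\|$. By (14), this exceeds $\epsilon/4$ with probability at most $Cne^{-c/a(n)}$. ∎

### B.6 Proof of Corollary 1

Put $A(s,s')=\varphi(s)(\varphi(s)-\gamma\varphi(s'))^T$. If $(s,s')$ has a law with equal marginals, the Cauchy–Schwarz inequality gives
$$y^TE[A(s,s')]\,y\ge(1-\gamma)E[(\varphi(s)^Ty)^2].\tag{25}$$
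Applied to the stationary law, this proves Assumption 2 for all three schemes.

Under independent sampling, each transition is itself a cycle of $\{Z_n\}$. With skipping, complete the transition to a cycle of $\{Y_n\}$ and omit all other updates. In both cases, a positive multiple of each pair $(A(s,s'),\xi(s,s'))$ is a cycle average.

By (i), some $A(s,s')$ has a negative eigenvalue, with eigenvector $\varphi(s)$. So $\kappa>0$. By (ii) no feature vanishes, so (iii) gives some $\xi_{\mathsf c}\ne0$.

Now let a common invariant subspace contain $y\ne0$. Since $\bar Ay\ne0$, some $A(s,s')y$ is nonzero, so the subspace contains a feature vector. By (ii), it then contains all of them. This verifies Assumptions 3 and 4.

For online sampling without skipping, the empirical law on each cycle has equal marginals. By (25), $\|X_M\|\le1$ for every control, so (20) holds with any $\kappa'>0$ in place of $\kappa$. Lemma 2(a) uses Assumptions 3 and 4 only through (20). Lemmas 3(a) and 5 do not use them. Thus (10) holds with $\kappa'$ in place of $\kappa$.

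Define $R(n)$ using the given $h$, and take $m=\lceil R(n)\rceil$. Then $t(m)/t(n)\to e^{-h}$ and $ma(m)=o(t(n))$. For small $\kappa'$, the right side of (10) is at most $-ct(n)/a(m)$. Each of $t(n)/a(m)$, $m\log(n/m)$ and $1/a(n)$ is of larger order than $R(n)$. Lemma 5 and (3) now give $\mathcal E_\epsilon(n)/R(n)\to\infty$. ∎
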